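# Using Direct Counting to Bound the Size of Greedy Abductive Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Explainable Artificial Intelligence (XAI) seeks short justifications of a classifier's predictions, but shortest ones are hard to compute. Bounia (UAI 2025) proposed a greedy algorithm for abductive explanations and stated a logarithmic approximation bound for it, based on submodular optimization. We prove this bound in a few lines, by counting the instances that contradict a partial explanation. The proof uses neither submodularity nor any cited theorem, and it gives a stronger inequality. It applies to every non-constant Boolean classifier and every set of candidate features that contains an explanation, provided the algorithm selects at least two features. If it selects only one, its output is optimal, but the published inequality can be false. We also show that the announced extension to majoritary reasons of random forests fails, and we prove a weaker bound in its place. The counting step is the classical one for greedy set cover.

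## 1 INTRODUCTION

Formal approaches to XAI justify a prediction by exhibiting features whose values force it. Such a set is an *abductive explanation*. Small explanations are easier to inspect, but finding a smallest one is NP-hard even for decision trees [2].

Bounia [4] builds an explanation greedily. Let $\mu(S)$ count the instances that agree with the given one on $S$ and receive a different label. At each step, the algorithm adds the feature that lowers $\mu$ the most. Theorem 1 of [4] compares the size $k$ of the output with the optimal size $k^*$:

$$\frac{k}{k^*}\le 1+\ln\frac{\mu_{\max}}{\mu(S_{k-1})}. \tag{1}$$

Here $S_{k-1}$ is the set held before the last step, and $\mu_{\max}$ is the largest value of $\mu$ on a single candidate feature.

The route described in [4] starts from the supermodularity of $\mu$ [5], passes to a normalized submodular function, and appeals to the theory of greedy submodular cover [11, 13]. A bound of the same form had been stated for leader selection by Clark, Bushnell and Poovendran [7]. Boutsidis, Liberty and Sviridenko [6] give an elementary analysis of greedy supermodular minimization from an arbitrary initial set. Bassan, Huang and Katz [3] apply submodular cover to global explanations.

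The closest argument to ours is older. It is the averaging analysis of greedy set cover, which goes back to Johnson [9], Lovász [10] and Stein [12]; see [14] for a short presentation. The view of explanations as hitting sets is also known [8].

**Contributions and Main Motivation.** Our aim is a proof of (1) that can be checked from the definition of $\mu$ alone. Assume that the classifier is non-constant and that the candidate features contain an explanation. For $k\ge2$, we prove (1) with $\mu_{\max}$ replaced by the *smallest* value of $\mu$ on a single candidate feature. Examples then show that the two cases of [4] left out by this statement, namely $k=1$ and majoritary reasons, are false in general.

The simplification is to remove the submodular layer entirely. What remains is one count, together with the observation that the first and last steps jointly cost at most $k^*$. We do not claim that the count is new, or that we shorten the classical analysis of set cover itself. Our comparison with [4] refers to its proceedings text, as we have not seen its supplementary material.

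## 2 PRELIMINARIES

**Notations.** We write $[n]=\{1,\dots,n\}$. A *classifier* is a function $h:\{0,1\}^n\to\{0,1\}$, and an *instance* is a point $\boldsymbol x\in\{0,1\}^n$. For $S\subseteq[n]$, the notation $\boldsymbol y_S=\boldsymbol x_S$ means that $y_i=x_i$ for all $i\in S$.

**Error function.** Fix $h$ and $\boldsymbol x$. An *error* is an instance $\boldsymbol y$ with $h(\boldsymbol y)\ne h(\boldsymbol x)$. Following [4, 5], set

$$\mu(S)=\mu_{h,\boldsymbol x}(S)=\bigl|\{\boldsymbol y: h(\boldsymbol y)\neq h(\boldsymbol x),\ \boldsymbol y_S=\boldsymbol x_S\}\bigr|.$$

A set $S$ is an *abductive explanation* if $\mu(S)=0$. The empty set is one exactly when $h$ is constant. In that case the ratio in (1) is undefined.

## 3 PROBLEM FORMULATION

**Main idea.** A set is an explanation exactly when every error differs from $\boldsymbol x$ on one of its features. Hence an optimal explanation always contains a feature that removes a $1/k^*$ fraction of the remaining errors.

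**Problem 1.** *Given $h$, $\boldsymbol x$ and a set $V\subseteq[n]$ of candidate features with $\mu(V)=0$, find a smallest $S\subseteq V$ with $\mu(S)=0$.*

We denote an optimal solution by $S^*$, and put $k^*=|S^*|$ and $\mu_{\max}=\max_{i\in V}\mu(\{i\})$. In [4] the constraint is written $g(S)\ge\mu(\emptyset)$ with $g(S)=\mu(\emptyset)-\mu(S)$, which is the same condition.

**Application to decision trees.** The choice $V=[n]$ is always allowed. If $h$ is a decision tree, so is the set of features tested on the path of $\boldsymbol x$, since an instance that agrees with $\boldsymbol x$ there reaches the same leaf. Problem 1 therefore covers both minimum-size sufficient reasons and minimum-size path-sufficient reasons.

## 4 APPROXIMATION ALGORITHMS

### 4.1 GREEDY ALGORITHM

Maximizing the gain in $g$ is the same as minimizing $\mu$, so the algorithm of [4] reads as follows.

> **Algorithm 1: Greedy explanation**
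>
> Start from $S_0=\emptyset$ and $j=0$. While $\mu(S_j)>0$:
>
> 1. Choose $e\in V\setminus S_j$ minimizing $\mu(S_j\cup\{e\})$, breaking ties arbitrarily.
> 2. If $\mu(S_j\cup\{e\})\ge\mu(S_j)$, return $S_j$.
> 3. Set $S_{j+1}=S_j\cup\{e\}$ and increase $j$ by one.
>
> Return $S_j$.

**Theorem 1.** *Let $h$ be a non-constant classifier, $\boldsymbol x$ an instance, and $V\subseteq[n]$ a set with $\mu(V)=0$. Algorithm 1 returns an abductive explanation $S_k$. If $k=1$, it is optimal. If $k\ge2$, then*

$$\frac{k}{k^*}\;\le\;1+\ln\frac{\mu(S_1)}{\mu(S_{k-1})}\;\le\;1+\ln\frac{\mu_{\max}}{\mu(S_{k-1})}.$$

*Proof.* Suppose $\mu(S_j)>0$. Every error differs from $\boldsymbol x$ somewhere on $S^*$. So each error counted by $\mu(S_j)$ is counted by at most $k^*-1$ of the $k^*$ numbers $\mu(S_j\cup\{i\})$, $i\in S^*$. Averaging, some $i\in S^*$ has $\mu(S_j\cup\{i\})\le(1-1/k^*)\mu(S_j)$. This is a strict decrease, so $i\in V\setminus S_j$, line 2 does not return, and the greedy choice satisfies

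$$\mu(S_{j+1})\le\Bigl(1-\frac1{k^*}\Bigr)\mu(S_j). \tag{2}$$

Thus the algorithm stops with $\mu(S_k)=0$, and $1\le k^*\le k$. This settles $k=1$.

If $k\ge2$, then $\mu(S_1)>0$, so (2) with $j=0$ forces $k^*\ge2$. Applying (2) for $1\le j\le k-2$, with $1-t\le e^{-t}$, gives

$$0<\mu(S_{k-1})\le\mu(S_1)\,e^{-(k-2)/k^*}\le\mu(S_1)\,e^{1-k/k^*}.$$

Take logarithms, and note that $\mu(S_1)=\min_{i\in V}\mu(\{i\})\le\mu_{\max}$. ∎

**Discussion on the approximation bound.** The next two examples locate the limits of (1). They are verified in Appendix A, as are the results of Section 4.2.

**Proposition 1.** *Take $V=[n]$.*

*(a) There are a classifier and an instance with $n=2$ and $k=k^*=1$ for which (1) is false.*

*(b) For every $n\ge2$, there are a classifier and an instance for which (1) is an equality and $\mu(\emptyset)=n\,\mu_{\max}$.*

By (a), the condition $k\ge2$ cannot be dropped. No guarantee is lost, since the output is optimal when $k=1$.

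**Comparison with the submodular proofs.** Wolsey's theorem [13] concerns the greedy algorithm for reaching the value $f(V)$ of a non-decreasing submodular function $f$ with as few elements as possible. It states that

$$\frac{k}{k^*}\le1+\ln\frac{f(V)-f(\emptyset)}{f(V)-f(S_{k-1})}.$$

To use it, one must prove both this theorem and the submodularity of $g$. The resulting numerator is $\mu(\emptyset)$, which by Proposition 1(b) can be $n$ times $\mu_{\max}$. Restarting the theorem at $S_1$ gives the numerator $\mu(S_1)$, but bounds only $(k-1)/k^*$. Neither application yields (1) as stated.

The analysis in [6] is closer. It derives a recurrence of the form (2) from monotonicity and a telescoping lemma for supermodular functions. Applying it here would still require a proof that $\mu$ is supermodular. In our proof, the count in the first paragraph replaces all three ingredients, and the observation $k^*\ge2$ supplies the numerator in (1).

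### 4.2 MAJORITARY REASONS

Theorem 1 applies to a random forest viewed as a classifier. A remark in [4] also asserts the bound for a different error function, designed for majoritary reasons [1].

Let $F$ be a forest of $m$ trees, and let $F^x$ consist of the trees $T$ with $T(\boldsymbol x)=F(\boldsymbol x)$. Put $\nu(S)=\sum_{T\in F^x}\mu_{T,\boldsymbol x}(S)$. That error function is

$$\mu_{F^x}(S)=\begin{cases}0&\text{if }\mu_{T,\boldsymbol x}(S)=0\text{ for more than }m/2\text{ trees of }F^x,\\ \nu(S)&\text{otherwise.}\end{cases}$$

In this subsection, Problem 1, Algorithm 1 and (1) are read with $\mu_{F^x}$ in place of $\mu$.

**Proposition 2.** *For every $n\ge6$, there are a forest of five trees of size $O(n^2)$ and an instance for which $k^*=2$, $k=n-2$, and (1) is false. This holds for every tie-breaking rule, whether $V$ is $[n]$ or the set of path features.*

The majority threshold is what breaks the bound. The proof of Theorem 1 still works if the output is compared with a set that fixes the vote of *every* tree in $F^x$.

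**Proposition 3.** *Suppose $\nu(V)=0$, and let $u^*$ be the smallest size of a set $U\subseteq V$ with $\nu(U)=0$. If Algorithm 1 selects $k\ge2$ features, then $\mu_{F^x}(S_k)=0$ and*

$$\frac{k}{u^*}\le1+\ln\frac{\mu_{F^x}(S_1)}{\mu_{F^x}(S_{k-1})}.$$

## 5 CONCLUSION

The greedy guarantee for minimum-size abductive explanations follows from one count of errors and the inequality $1-t\le e^{-t}$. The argument covers ordinary and path explanations. It strengthens the bound of [4] whenever at least two features are selected, and a one-feature output is optimal. For majoritary reasons the announced bound fails, and the same count gives a guarantee relative to explanations that fix all the agreeing trees.

## A SUPPLEMENTARY PROOFS

Nothing in this appendix is used in the proof of Theorem 1.

**Proof of Proposition 1.** (a) Let $h(\boldsymbol y)=y_1$ and $\boldsymbol x=(1,1)$. Then $\mu(\emptyset)=2$, $\mu(\{1\})=0$ and $\mu(\{2\})=1$. Hence $k=k^*=1$, and (1) reads $1\le1-\ln2$.

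(b) Let $\boldsymbol x=(1,\dots,1)$, and let $h$ vanish exactly on the $n$ unit vectors. Then $\mu$ equals $n$ on the empty set, $1$ on every singleton, and $0$ on every pair. Hence $k=k^*=2$ and $\mu_{\max}=\mu(S_1)=1$, so both sides of (1) equal $1$. ∎

**Proof of Proposition 2.** Let $\boldsymbol x=(0,\dots,0)$. For $A\subseteq[n]$, let $T_A$ read the variables in a fixed order and output $1$ as soon as it has seen two ones. Otherwise it reads every variable, and outputs $0$ exactly when the input is the $i$-th unit vector for some $i\in A$. This tree has $O(n^2)$ nodes and tests every feature on the path of $\boldsymbol x$, so both choices of $V$ equal $[n]$. Moreover,

$$T_A(\boldsymbol x)=1,\qquad \mu_{T_A,\boldsymbol x}(S)=|A\setminus S|.$$

Put $B=\{3,\dots,n\}$. Let $F$ consist of two trees $T_\emptyset$, one tree $T_{\{1,2\}}$ and two trees $T_B$, using different variable orders to make the trees distinct. Then $\mu_{F^x}(S)=0$ exactly when $S$ contains $\{1,2\}$ or $B$. For all other $S$,

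$$\mu_{F^x}(S)=|\{1,2\}\setminus S|+2\,|B\setminus S|.$$

Thus $k^*=2$. From any proper subset of $B$, adding feature $1$ or $2$ lowers $\mu_{F^x}$ by $1$, while adding a new feature of $B$ lowers it by at least $2$. The algorithm therefore returns $B$, with $k=n-2$, $\mu_{F^x}(S_{k-1})=4$ and $\mu_{\max}=2n-3$. Inequality (1) becomes

$$\frac{n-2}{2}\le1+\ln\frac{2n-3}{4}.$$

This fails at $n=6$, because $9/4<e$. For $n\ge6$ the left side has slope $1/2$ and the right side has slope at most $2/9$, so it fails for all larger $n$ as well. ∎

**Proof of Proposition 3.** Choose $U\subseteq V$ with $|U|=u^*$ and $\nu(U)=0$. Suppose $\mu_{F^x}(S_j)>0$, so that $\mu_{F^x}(S_j)=\nu(S_j)$. The function $\nu$ counts pairs $(T,\boldsymbol y)$ in which $\boldsymbol y$ is an error of $T\in F^x$, and each such $\boldsymbol y$ differs from $\boldsymbol x$ somewhere on $U$. The count in Theorem 1 therefore gives an $i\in U$ with

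$$\mu_{F^x}(S_j\cup\{i\})\le\nu(S_j\cup\{i\})\le\Bigl(1-\frac1{u^*}\Bigr)\mu_{F^x}(S_j).$$

As before, line 2 does not return, and (2) holds for $\mu_{F^x}$ with $u^*$ in place of $k^*$. So $\mu_{F^x}(S_k)=0$, and $k\ge2$ forces $u^*\ge2$. Iterating gives $0<\mu_{F^x}(S_{k-1})\le\mu_{F^x}(S_1)\,e^{1-k/u^*}$, which is the claim. ∎
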